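\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\title{A Repairable System Whose Availability Can Fall\\ When Its Regular Repairer Works Faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether speeding up the in-house repairer must improve a one-unit system that has $s$ cold standby spares and calls a faster expert when a patience time expires or the system fails. Life- and repair times are exponential. The limiting availability cannot fall if the expert repairs one unit per visit, or if the patience time is exponential. If the expert repairs all failed units and the patience time is deterministic, then it falls for some parameter values if and only if $s\ge4$. In that model, the worst-case factor by which a faster repairer multiplies the unavailability is $s!/4^s$, up to absolute constants. When the expert repairs all failed units, the exponential is the only patience distribution in the class NBUE that is safe for every $s$ and all rates. Finally, for large $s$ and suitable rates and costs, the faster repairer lowers the profit even after the patience distribution and the expert's policy (one or all units) are optimized anew.
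\end{abstract}

\section{Introduction}

Consider a chemical plant that runs one pump and keeps several more on the shelf. Its own mechanic tries to fix each failed pump. If he has not finished within an agreed patience time, or if no working pump is left, the plant calls an expert. Suppose that the plant now trains the mechanic, so that he works faster for the same wage, though still more slowly than the expert. Can the plant be worse off?

Andalib and Sarkar \cite{AS19} study this system with two spare units. The expert either repairs every failed unit before leaving (multiple repair by expert, MRE) or repairs only one (single repair by expert, SRE). The patience time is either exponentially distributed (random patience time, RPT) or constant (deterministic patience time, DPT). We keep their numbering: (1) MRE-RPT, (2) SRE-RPT, (3) MRE-DPT and (4) SRE-DPT. Their numerical comparison favors Model 3 for both the limiting availability $A_\infty$ and the limiting profit per unit time $\omega$.

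We allow any number $s$ of spares, and retain exponential life- and repair times. We say that a \emph{reversal} occurs when raising the regular repairer's rate, with everything else fixed, strictly lowers $A_\infty$. We prove the following.
\begin{enumerate}
\item Models 1, 2 and 4 never have a reversal (Theorems \ref{th:rpt} and \ref{th:sre}).
\item Model 3 has a reversal for some parameter values if and only if $s\ge4$ (Theorem \ref{th:four}).
\item In Model 3, any two regular repair rates below the failure rate give a reversal, provided that the expert's rate exceeds the failure rate, the patience time is long enough, and $s$ is then large enough (Theorem \ref{th:robust}).
\item Over all parameter values in Model 3, the worst factor by which $1-A_\infty$ can grow is of exact order $s!/4^s$ (Theorem \ref{th:size}).
\item Under MRE, every patience distribution that is bounded, or has coefficient of variation below one, gives a reversal for large $s$ and suitable rates (Theorem \ref{th:cv}).
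\item For large $s$ and suitable rates and costs, no new choice of patience distribution, under MRE or SRE, recovers the lost profit (Theorem \ref{th:profit}).
\end{enumerate}

The cause is that each completed repair restarts the patience clock. A very slow repairer runs out of time on his first job, and the expert arrives while spares are plentiful. A moderately fast one can meet deadline after deadline while the shelf empties.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 treats the four models in turn. Section 5 compares them, considers other patience distributions and turns to profit. Section 6 lists open questions.

\section{Literature Review}

Kumar, Gupta and Taneja \cite{KGT} and Sridharan and Mohanavadivu \cite{SM} study systems with one spare, two repairers and a patience time. Bieth, Hong and Sarkar \cite{BHS} obtain $A_\infty$ and $\omega$ for Models 1--4 with one spare. The closest work to ours is \cite{AS19}, which adds a second spare; \cite{AS22} adds a second repair facility. These papers derive performance formulas and compare policies for a fixed small number of spares. We know of no earlier monotonicity theorem or counterexample for the regular repair rate in these models.

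Extra capacity is known to do harm in other queueing models. Ye \cite{Ye} exhibits multiclass networks in which it worsens performance. Bartolucci and Vivo \cite{BV} discuss a shorter mean service time that lengthens waits because its variance is larger. Our system has one repair facility and one class of jobs, and the faster repair time is stochastically smaller with the same coefficient of variation.

Reuveni \cite{Re} and Pal and Reuveni \cite{PR} study random tasks subject to restart. A basic fact of that theory is that restart at a small constant rate lengthens the mean completion time when the coefficient of variation is below one, and shortens it when the coefficient is above one. Bonomo, Pal and Reuveni \cite{BPR} apply this to service times in a queue. We borrow the criterion for Theorem \ref{th:cv}, where the restarted task is the patience clock. We also use two standard tools: level crossing, and exponential tilting of a random walk \cite{Fe}.

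\section{System Description and Mathematical Framework}

We make the following assumptions.
\begin{enumerate}
\item There are $s+1$ identical units, $s\ge1$. One operates, and the other working units are on cold standby. Switching is instantaneous and repair is perfect.
\item Only one unit can be under repair at a time.
\item The lifetime, the regular repair time $Y$ and the expert repair time $Z$ are exponential with rates $\lambda$, $\beta$ and $\gamma$, where $0<\beta<\gamma$.
\item Each attempt by the regular repairer receives a fresh patience time $T$ with distribution $G$ on $(0,\infty)$. We write $\bar G=1-G$. All these times are independent.
\item The expert takes over at once when the patience time expires or all units have failed. Partial repair is lost.
\item Under MRE she stays until no failed unit remains. Under SRE she leaves after one repair.
\end{enumerate}
Write $U=1-A_\infty$. Let $R$ be the net revenue per unit of up time, $C_r$ and $C_e$ the two wage rates, and $C_l$ the trip charge. As in \cite{AS19},
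\begin{equation}\label{profit}
R-\omega=RU+C_r\Theta_r+C_e\Theta_e+C_l\nu,
\end{equation}
where $\Theta_r$ and $\Theta_e$ are the repairers' busy fractions and $\nu$ is the number of trips per unit time.

Unless stated otherwise, we choose the time unit so that $\lambda=1$. A prime denotes differentiation with respect to $\beta$. Put
\[
\rho=\frac1\gamma,\qquad w=1-\beta\rho,\qquad p=\frac1{1+\beta},\qquad
\sigma_j=\sum_{i=0}^j\rho^i,\qquad P_j(x)=\sum_{i\ge j}e^{-x}\frac{x^i}{i!}.
\]
The expected time for which an attempt runs with exactly $k$ further failures behind it, provided these leave the system up, is
\begin{equation}\label{ak}
a_k=\int_0^\infty\bar G(t)e^{-(1+\beta)t}\frac{t^k}{k!}\,dt=p^{k+1}E[P_{k+1}(T/p)].
\end{equation}
Thus $a_0\le p$, $a_{k+1}\le pa_k$ and $a_k'=-(k+1)a_{k+1}$. Also, $(k+1)!\,a_k$ is the $(k+1)$st moment of the minimum of $T$ and an independent exponential variable of rate $1+\beta$. Moment sequences are log-convex, so
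\begin{equation}\label{mom}
a_1^2\le\tfrac32a_0a_2,\qquad a_1a_2\le2a_0a_3,\qquad a_0^3\le6a_2.
\end{equation}

Call the number of failed units the \emph{level}. Under MRE, the system regenerates whenever the level goes from 0 to 1. A cycle consists of a regular phase, possibly an expert phase, and a stay at level 0. Let $t_n$ be the expected time per cycle at level $n$, so that $t_0=1$, and let $\ell=\sum_{n=0}^{s+1}t_n$. For $1\le n\le s$, let $v_n$ be the part of $t_n$ spent in the regular phase. It does not depend on $\gamma$. Set $v_0=1$ and $v_{s+1}=0$.

We work with these quantities rather than the DPT formulas of \cite{AS19}. The integral for $P_{45}$ there does not condition the elapsed patience time on entry into State 4, so its numerical values differ from ours.

\begin{lemma}\label{lem:basic}
Under MRE, $t_n=\rho t_{n-1}+wv_n$ for $1\le n\le s+1$, and
\begin{equation}\label{odds}
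U=\frac{t_{s+1}}\ell,\qquad \nu=\frac{1-\beta v_1}\ell,\qquad
\frac U{A_\infty}=\rho\,\frac{\rho^s+w\sum_{n=1}^sv_n\rho^{s-n}}{\sigma_s+w\sum_{n=1}^sv_n\sigma_{s-n}}.
\end{equation}
The $v_n$ are the unique solution of
\begin{equation}\label{sys}
v_n=a_{n-1}+\beta\sum_{i=1}^nv_{i+1}a_{n-i},\qquad 1\le n\le s.
\end{equation}
They extend smoothly to $\beta\ge0$, and $v_n\le\min(1,1/\beta)^n$.
\end{lemma}

\begin{proof}
Equating the expected numbers of jumps from $n-1$ to $n$ and back gives $t_{n-1}=\beta v_n+\gamma(t_n-v_n)$, which is the recursion. A cycle needs no trip with probability $\beta v_1$. Solving the recursion and applying the renewal reward theorem gives \eqref{odds}.

The expected number of attempts begun at level $i$ is $x_i=\mathbf 1\{i=1\}+\beta v_{i+1}$, and $v_n=\sum_{i=1}^nx_ia_{n-i}$. This is \eqref{sys}. The coefficient matrix on its right side has column sums at most $\beta\sum_{k<s}a_k\le1-p^s<1$, which gives uniqueness and smoothness.

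Now count only the jumps of the regular phase, including the one that starts it. For $0\le n\le s$, the difference $v_n-\beta v_{n+1}$ is the probability that this phase ends above level $n$. It is nonnegative, so $v_n\le\beta^{-n}$. It is nonincreasing in $n$, so $v_n-v_{n+1}\ge\beta(v_{n+1}-v_{n+2})$ for $n<s$. Downward induction gives $v_s\le\dots\le v_0=1$.
\end{proof}

In particular, for a fast expert,
\begin{equation}\label{F}
\lim_{\gamma\to\infty}\gamma U=F(\beta):=\frac{v_s}{v_0+\dots+v_s}.
\end{equation}
Hence, if $F'(0)>0$, there are $0<\beta_1<\beta_2$ that give a reversal for every sufficiently large $\gamma$. Put $q_n=E[P_n(T)]$. From \eqref{sys}, for $1\le n\le s$,
\begin{equation}\label{zero}
v_n(0)=q_n,\qquad v_n'(0)=D_n-\mathbf 1\{n=s\}\,q_1q_{s+1},\qquad
D_n:=\sum_{j=2}^{n+1}q_jq_{n+2-j}-nq_{n+1}.
\end{equation}

The next lemma is our tool for excluding reversals.

\begin{lemma}\label{lem:sign}
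Let $(u_0,\dots,u_s)$ be $(v_0,\dots,v_s)$ times a smooth positive function of $\beta$. Put $[m,n]=u_m'u_n-u_mu_n'$, $g=1/w>1$ and $c_{mn}=\rho^{s-n}+\dots+\rho^{s-m-1}$. Under MRE, $A_\infty'$ has the sign of
\[
\Delta=\sum_{n=1}^sc_{0n}\bigl(g[0,n]+\rho g^2u_0u_n\bigr)+\sum_{1\le m<n\le s}c_{mn}[m,n].
\]
\end{lemma}

\begin{proof}
The last fraction in \eqref{odds} equals $\sum_n\tilde u_n\rho^{s-n}/\sum_n\tilde u_n\sigma_{s-n}$, where $\tilde u=(gu_0,u_1,\dots,u_s)$. Apply the quotient rule, using $g'=\rho g^2$ and $\sigma_{s-m}\rho^{s-n}-\rho^{s-m}\sigma_{s-n}=c_{mn}$.
\end{proof}

\section{Limiting Availability Analysis}

\subsection{Model 1: MRE-RPT}

\begin{theorem}\label{th:rpt}
Under MRE with exponential patience time, $A_\infty$ is strictly increasing in $\beta$, for every $s$.
\end{theorem}

\begin{proof}
Let the patience rate be $\alpha$. Equating the expected numbers of entries to and exits from level $n$ in the regular phase gives $(1+\alpha+\beta)v_n=v_{n-1}+\beta v_{n+1}$. Hence $r_n=v_n/v_{n-1}$ satisfies
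\[
r_{s+1}=0,\qquad r_n=\frac1{1+\alpha+\beta(1-r_{n+1})}\quad(1\le n\le s).
\]
By downward induction, $0<r_n<1$ and $r_n'<0$ for $1\le n\le s$. Therefore $[m,n]>0$ whenever $m<n$, and Lemma \ref{lem:sign} applies.
\end{proof}

\subsection{Models 2 and 4: SRE-RPT and SRE-DPT}

\begin{theorem}\label{th:sre}
Under SRE, $A_\infty$ is nondecreasing in $\beta$, for every $s$ and every patience distribution.
\end{theorem}

\begin{proof}
Every job starts with the regular repairer. Unless the system fails first, it lasts for a time $S$, equal to $Y$ if $Y\le T$ and to $T+Z$ otherwise. Since
\[
P(S>t)=E\bigl[e^{-\beta\min(t,T)-\gamma(t-T)^+}\bigr],
\]
$S$ is stochastically decreasing in $\beta$. So is the number $K$ of points that the Poisson process of potential failures produces during $S$. The level $J_m$ just after the $m$th repair satisfies
\begin{equation}\label{J}
J_{m+1}=\min\{\max(J_m,1)+K_m-1,\;s\},
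\end{equation}
where the $K_m$ are independent copies of $K$.

The system goes down during the $m$th job exactly when $J_m=s$, and it then stays down for a mean time $\rho$. The long-run up time per job is one mean lifetime, which is 1. Hence $U/A_\infty$ is $\rho$ times the long-run frequency of $\{J_m=s\}$. The right side of \eqref{J} is nondecreasing in $J_m$ and $K_m$, so coupling shows that this frequency is nonincreasing in $\beta$.
\end{proof}

\subsection{Model 3: MRE-DPT}

\begin{theorem}\label{th:four}
Consider MRE with a deterministic patience time $T$.
\begin{enumerate}
\item[(a)] If $s\le3$, then $A_\infty$ is strictly increasing in $\beta\in(0,\gamma)$, for all $\lambda$, $\gamma$ and $T$.
\item[(b)] If $s\ge4$ and $\lambda T=1$, then there are $0<\beta_1<\beta_2$ such that $A_\infty(\beta_2)<A_\infty(\beta_1)$ for all sufficiently large $\gamma$.
\end{enumerate}
\end{theorem}

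The case $s=3$ rests on two inequalities for Poisson tails.

\begin{lemma}\label{lem:pois}
For every $x>0$, the tails $P_j=P_j(x)$ satisfy
\begin{align}
3(1+P_1)P_4&>(3+P_1)P_2P_3,\label{p1}\\
3P_2P_4&>2P_3^2+P_3(P_2^2-P_1P_3).\label{p2}
\end{align}
In particular, $3P_4>2P_2P_3$.
\end{lemma}

\begin{proof}
Multiplied by $e^{3x}$, the differences between the two sides are
\begin{align*}
\Phi_1&=2e^{3x}+(2x-x^2-x^3)e^{2x}-(3+7x+5x^2+\tfrac32x^3)e^x+1+2x+\tfrac32x^2+\tfrac12x^3,\\
\Phi_2&=e^{3x}-(2+x+\tfrac12x^3)e^{2x}+(1-\tfrac12x^2+\tfrac14x^4)e^x+x+\tfrac32x^2+x^3+\tfrac14x^4.
\end{align*}
Let $c_n$ and $d_n$ be their coefficients of $x^n/n!$, and let $(n)_k$ be the falling factorial. For $n\ge5$,
\begin{align*}
c_n&=2\cdot3^n-\bigl\{2^{n-3}n(n^2-n-8)+3+7n+5(n)_2+\tfrac32(n)_3\bigr\},\\
d_n&=3^n-\bigl\{2^n\bigl(2+\tfrac12n+\tfrac1{16}(n)_3\bigr)\bigr\}+\bigl(1-\tfrac12(n)_2+\tfrac14(n)_4\bigr).
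\end{align*}
The first values are as follows.
\[
\begin{array}{c|rrrrrrr}
n&\le3&4&5&6&7&8&9\\\hline
c_n&0&3&18&27&-11&-9&1320\\
d_n&0&0&0&5&-7&42&948
\end{array}
\]
At $n=9$, each expression in braces is smaller than the term preceding it. For $n\ge9$, each grows by a factor of at most 3 when $n$ increases by one. For the term $2^{n-3}n(n^2-n-8)$, this amounts to $(n-8)(n-1)(n+2)\ge0$. For the other terms, use $2(n+1)/(n-2)<3$. The last parenthesis in $d_n$ is positive. Thus $c_n,d_n>0$ for $n\ge9$, and
\[
\Phi_1>\frac{x^6}{9!}\bigl(13608-792x-81x^2+1320x^3\bigr),\qquad
\Phi_2>\frac{x^6}{6!}\bigl(5-x+\tfrac34x^2\bigr).
\]
The cubic is positive, as one sees by treating $x\le1$ and $x\ge1$ separately. The quadratic has no real root. Finally, $3+P_1\ge2(1+P_1)$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}(a)]
We show that $\Delta>0$ in Lemma \ref{lem:sign}. Write $P_j=P_j(T/p)$, so that $a_k=p^{k+1}P_{k+1}$. Poisson tails are log-concave in $j$, and hence so are the $a_k$. Put $h=1-\beta a_1=1-p(1-p)P_2$. Then
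\[
\tfrac34\le h\le1,\qquad a_0\le p\le h,\qquad h'=-a_1+2\beta a_2.
\]

For $s=1$, take $u=(1,a_0)$. Then $[0,1]=a_1>0$.

For $s=2$, equation \eqref{sys} allows $u=(h,a_0,a_1)$. Then
\[
[0,1]=a_1(h-a_0)+2\beta a_0a_2,\qquad [0,2]=2a_2-a_1^2,\qquad [1,2]=2a_0a_2-a_1^2.
\]
All three are positive, the last two by \eqref{mom}.

For $s=3$, equation \eqref{sys} allows
\[
u_0=h^2-\beta^2a_0a_2=h-\beta u_2,\qquad u_1=ha_0,\qquad u_2=ha_1+\beta a_0a_2,\qquad u_3=a_2.
\]
By log-concavity, $u_2=a_1-\beta(a_1^2-a_0a_2)\le a_1$, and so $u_0\ge2h-1>0$. Some brackets can now be negative, and we bound them in groups.

\emph{Step 1: the brackets $[m,3]$.} Differentiation gives
\begin{align*}
[0,3]&=h(3ha_3-2a_1a_2)+\beta a_2^2(4h-2a_0+\beta a_1),\\
[1,3]&=3ha_0a_3-(h+a_0)a_1a_2+2\beta a_0a_2^2,\\
[2,3]&=a_2^2-3h(a_2^2-a_1a_3)-a_2(a_1^2-a_0a_2).
\end{align*}
Put $y=h/p\ge1$. Drop the last, positive, term in each of the first two lines. In the third, use log-concavity and $h,p\le1$. Lemma \ref{lem:pois} yields
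\begin{align*}
[0,3]&\ge hp^5(3yP_4-2P_2P_3)>0,\\
[0,3]+[1,3]&\ge p^6\bigl\{3y(y+P_1)P_4-(3y+P_1)P_2P_3\bigr\}\\
&\ge p^6y\bigl\{3(1+P_1)P_4-(3+P_1)P_2P_3\bigr\}>0,\\
[2,3]&\ge p^6\bigl\{3P_2P_4-2P_3^2-P_3(P_2^2-P_1P_3)\bigr\}>0.
\end{align*}

\emph{Step 2: the brackets $[m,2]$.} With $Q=h'u_2-hu_2'$, we have
\[
[0,2]=Q-u_2^2,\qquad [1,2]=a_0Q-ha_1u_2.
\]
Expanding $Q$, and using $3\beta a_0a_3\ge\frac32(1-h)a_2$ from \eqref{mom}, we get
\[
Q=a_2(h+h^2-a_0)+3\beta ha_0a_3+2\beta^2a_0a_2^2\ge a_2\bigl(\tfrac52h-\tfrac12h^2-a_0\bigr).
\]
Also $u_2^2\le a_1u_2\le\frac32a_0a_2$. Since $a_0\le h$, it follows that
\begin{equation}\label{b1}
u_0u_3+[0,2]\ge a_2\bigl(2h-1-\tfrac12h^2\bigr)>0.
\end{equation}
Similarly,
\[
u_0u_3+[0,2]+[1,2]\ge a_2\Bigl\{2h-1+(1+a_0)\bigl(\tfrac52h-\tfrac12h^2-a_0\bigr)-\tfrac32(1+h)a_0\Bigr\}.
\]
The expression in braces is concave in $a_0\in[0,h]$. It is positive at $a_0=0$. At $a_0=h$ it equals $\frac12(1-h)(h^2+2h-2)$, which is nonnegative for $\frac34\le h\le1$. Hence
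\begin{equation}\label{b2}
u_0u_3+[0,2]+[1,2]\ge0.
\end{equation}

\emph{Step 3: the bracket $[0,1]$.} From $h=u_0+\beta u_2$ we get
\[
[0,1]=ha_1u_0-a_0u_0u_2+\beta a_0[0,2].
\]
By \eqref{b1}, $a_0\le1$ and $\beta a_0a_2\le\beta a_1^2=(1-h)a_1$,
\begin{equation}\label{b3}
u_0u_2+[0,1]\ge u_0(ha_1-\beta a_0a_2)\ge u_0a_1(2h-1)>0.
\end{equation}

\emph{Step 4: the sign of $\Delta$.} We can group its terms as
\begin{align*}
\Delta={}&[2,3]+(1+\rho)\bigl(g[0,3]+[1,3]\bigr)+\rho\Bigl(g\bigl(gu_0u_3+[0,2]\bigr)+[1,2]\Bigr)\\
&+\rho^2g\Bigl([0,3]+\bigl(gu_0u_3+[0,2]\bigr)+\bigl(gu_0u_2+[0,1]\bigr)\Bigr)+\rho^3g^2u_0(u_1+u_2+u_3).
\end{align*}
Since $g>1$, Step 1 and \eqref{b1}--\eqref{b3} show that all five summands are nonnegative and that the first is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}(b)]
We use \eqref{zero} with $q_n=P_n(1)$. Here $q_2>0.26$, $q_3>0.08$ and $q_n\ge(n+1)q_{n+1}$. For $n\ge4$, keeping the terms $j=2,3,n$ gives
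\begin{align*}
D_n-q_1q_{n+1}&\ge2q_2q_n+q_3q_{n-1}-nq_{n+1}\\
&\ge q_{n+1}\bigl\{(n+1)(0.52+0.08n)-n\bigr\}>0,
\end{align*}
because $0.08n^2-0.4n+0.52$ has no real root. Thus $v_s'(0)>0$, and $D_n>0$ for $n>s$. Since $\sum_{n\ge1}q_n=1$ and $\sum_{n\ge1}nq_{n+1}=\frac12$,
\[
\sum_{n=1}^sv_n'(0)\le\sum_{n\ge1}D_n=(1-q_1)-\tfrac12=e^{-1}-\tfrac12<0.
\]
So at $\beta=0$ the numerator in \eqref{F} is increasing and the denominator is decreasing. Hence $F'(0)>0$.
\end{proof}

\subsection{Model 3 with Many Spare Units}

To measure the reversal we need the decay rate of $v_n$. For deterministic $T$, define
\[
B(z)=\beta\sum_{k\ge0}a_kz^k=\beta\int_0^Te^{(z-1-\beta)t}\,dt.
\]
This function is convex, grows faster than linearly, and has $B(1)<1$. So $B(z)=z$ has exactly one root $z_*=z_*(\beta)>1$, and the slope of $B$ there exceeds 1.

\begin{lemma}\label{lem:tail}
In Model 3 the following hold.
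\begin{enumerate}
\item[(a)] $\sum_{n=1}^sv_n\le Te^{\beta T}$.
\item[(b)] If $z>0$ and $B(z)\le z$, then $v_n\le zTe^{(\beta+z)T}z^{-n}$ for $1\le n\le s$.
\item[(c)] For $s\ge2$, $v_s\ge cz_*^{-s}$, where $c>0$ depends only on $\beta$ and $T$.
\item[(d)] For all $\beta$ and $T$, $v_n\le4e^8(T/4)^n$ for $0\le n\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each attempt is the last of its phase with probability at least $P(Y>T)=e^{-\beta T}$. So from any starting level the expected number of attempts is at most $e^{\beta T}$. Each lasts at most $T$.

(b) The starting levels of successive attempts form a killed random walk. It moves from $i$ to $i+k-1$ with probability $\beta a_k$, provided that the new level lies in $[1,s-1]$. The numbers $b_k=\beta a_kz^{k-1}$ sum to at most 1, so they define a second, tilted, killed walk. The probability of any path from 1 to $i$ is $z^{1-i}$ times its tilted probability. Summing over first-passage paths, the original walk reaches $i$ with probability at most $z^{1-i}$. Hence $x_i\le e^{\beta T}z^{1-i}$, and
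\[
v_n=\sum_{i=1}^nx_ia_{n-i}\le e^{\beta T}z^{1-n}\sum_ka_kz^k\le e^{\beta T}z^{1-n}\,Te^{zT}.
\]

(c) Take $z=z_*$. Now $(b_k)$ is a probability distribution with mean greater than 1. So with some probability $c_0>0$, the unrestricted tilted walk from 1 tends to infinity without visiting 0. On this event it leaves $[1,s-1]$ upward. Its expected number of visits to $i$ before it leaves that interval is $z^{i-1}x_i$. Moreover, $a_{k+1}\le Ta_k/(k+1)$ gives $\sum_{k>j}b_k\le e^{zT}b_j$. Therefore
\[
c_0\le\sum_{i=1}^{s-1}z^{i-1}x_i\sum_{k>s-i}b_k\le e^{zT}\beta z^{s-2}v_s.
\]

(d) If $T\ge4$ or $\beta T\ge4$, use $v_n\le\min(1,1/\beta)^n$. Otherwise put $z=4/T$ and $\eta=4-T-\beta T\in(-4,4)$. Since $T\cdot\beta T\le(4-\eta)^2/4$,
\[
\frac{B(z)}z=\frac{\beta T^2}4\cdot\frac{e^\eta-1}\eta\le\frac{(4-\eta)^2}{16}\cdot\frac{e^\eta-1}\eta,
\]
where the last fraction is read as 1 at $\eta=0$. For $\eta>0$, the inequality $\eta\le4\operatorname{artanh}(\eta/4)$ says that
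\[
e^\eta\le\Bigl(\frac{4+\eta}{4-\eta}\Bigr)^2=1+\frac{16\eta}{(4-\eta)^2}.
\]
For $\eta<0$ the inequality is reversed. In all cases $B(z)\le z$, and (b) gives the bound.
\end{proof}

Our first consequence is that a reversal needs neither a very slow regular repairer nor a very fast expert.

\begin{theorem}\label{th:robust}
In Model 3, fix $0<\beta_1<\beta_2<\lambda<\gamma$. There is a $T_0$ such that, for every $T>T_0$,
\[
\lim_{s\to\infty}\bigl(U(\beta_2)/U(\beta_1)\bigr)^{1/s}>1.
\]
\end{theorem}

\begin{proof}
Here $\rho<1$. By Lemma \ref{lem:tail}(a), the last denominator in \eqref{odds} lies between 1 and a constant independent of $s$. Parts (b) and (c), with $z=z_*$, then give $U^{1/s}\to\max(\rho,1/z_*)$.

Fix $\beta<1$ and let $T\to\infty$. For every $z\in(1,1+\beta)$, we have $B(z)\to\beta/(1+\beta-z)>z$. Hence $z_*\to1$. The equation $B(z_*)=z_*$ implies
\[
(z_*-1)(z_*-\beta)=\beta e^{-(1+\beta-z_*)T},
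\]
so $T^{-1}\ln(z_*-1)\to-\beta$. Thus $1<z_*(\beta_2)<z_*(\beta_1)<\gamma$ for large $T$, and the limit in the theorem is $z_*(\beta_1)/z_*(\beta_2)>1$.
\end{proof}

Next we determine the worst case.

\begin{theorem}\label{th:size}
In Model 3, let $M_s$ be the supremum of $U(\beta_2)/U(\beta_1)$ over all $\lambda,T>0$ and $0<\beta_1<\beta_2<\gamma$. There are absolute constants $c,C>0$ such that
\[
c\,\frac{s!}{4^s}\le M_s\le C\,\frac{s!}{4^s}\qquad\text{for all }s\ge1.
\]
\end{theorem}

\begin{proof}
By continuity $M_s\ge1$, so for the lower bound we may assume $s\ge2$. Take $T=2$ and $\beta_2=1$. Then $B(2)=2$, so $z_*=2$. Lemma \ref{lem:tail}(a) and (c) give $F(1)\ge c2^{-s}$. On the other hand, $F(0)\le P_s(2)\le2^s/s!$. Letting $\gamma\to\infty$ and then $\beta_1\to0$, we obtain $M_s\ge F(1)/F(0)\ge c\,s!/4^s$.

For the upper bound, note that $w$ decreases in $\beta$, and that the last denominator in \eqref{odds} lies between $\sigma_s$ and $\sigma_s\sum_{n=0}^sv_n$. If $U(\beta_2)/U(\beta_1)$ exceeds 1, then it is at most the corresponding ratio of the values of $U/A_\infty$. So in every case
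\begin{equation}\label{ratio}
\frac{U(\beta_2)}{U(\beta_1)}\le\Bigl(\sum_{n=0}^sv_n(\beta_1)\Bigr)\max_{0\le n\le s}\frac{v_n(\beta_2)}{v_n(\beta_1)}.
\end{equation}
We use $v_n\ge a_{n-1}$ for $n\ge1$. We also use $n!/a^n\le e^as!/a^s$ for $a>0$ and $n\le s$, which follows from $s!\ge n!(s-n)!$. Let $p=1/(1+\beta_1)$.

Suppose that $T/p\ge10$. Then $v_n(\beta_1)\ge p^nP_n(10)\ge e^{-10}(10p)^n/n!$, whereas $v_n(\beta_2)\le\min(1,1/\beta_1)^n\le(2p)^n$. The right side of \eqref{ratio} is at most $(s+1)e^{20}s!/5^s$, which is $O(s!/4^s)$.

Suppose that $T/p<10$. Then \eqref{ak} gives $v_n(\beta_1)\ge e^{-10}T^n/n!$. By Lemma \ref{lem:tail}(a) and (d), the right side of \eqref{ratio} is at most $(1+10e^{10})\cdot4e^{22}\,s!/4^s$.
\end{proof}

\section{Comparison of Models}

In Models 1, 2 and 4, the ratio $U(\beta_2)/U(\beta_1)$ never exceeds 1 for $\beta_1<\beta_2$. In Model 3, the worst order of magnitude arises in a simple situation: the patience time is two mean lifetimes, the expert is very fast, and a very slow repairer learns to repair units exactly as fast as they fail. For illustration, solving \eqref{sys} numerically with $T=2$ gives the following limiting ratios of unavailabilities.
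\begin{center}
\begin{tabular}{lccccc}
\toprule
$s$&2&4&6&8&10\\
\midrule
$F(1)/F(0)$&0.63&0.79&1.7&6.3&37\\
\bottomrule
\end{tabular}
\end{center}

Models 1 and 3 differ only in the patience distribution, so we next ask which other distributions are safe. Recall that $G$, with finite mean $m$, is \emph{new better than used in expectation} (NBUE) if $\int_t^\infty\bar G(u)\,du\le m\bar G(t)$ for all $t\ge0$. This class contains the constants and all distributions with increasing failure rate.

\begin{theorem}\label{th:cv}
Consider MRE. Suppose that $G$ has bounded support, or has a finite second moment and coefficient of variation below 1. Then for every sufficiently large $s$, there are rates $\lambda$ and $\beta_1<\beta_2<\gamma$ that give a reversal. Consequently, an NBUE patience distribution is free of reversals for every $s$ and all rates if and only if it is exponential.
\end{theorem}

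\begin{proof}
Define
\[
\psi(t)=\int_0^t\bar G(u)\bar G(t-u)\,du-t\bar G(t),\qquad
\Psi(t)=\int_0^t\psi(u)\,du,\qquad I(t)=\int_0^t\bar G(u)\,du.
\]
We first find a continuity point $L>0$ of $G$ with
\begin{equation}\label{crit}
\psi(L)I(L)-\bar G(L)\Psi(L)>0.
\end{equation}
If the support of $G$ has a finite right endpoint $M$, then any $L\in(M,2M)$ works, because $\bar G(L)=0<\psi(L)$. In the other case, $|\psi(t)|\le t$ gives $\Psi(t)/I(t)\to0$ as $t\to0$, whereas
\[
\lim_{t\to\infty}\frac{\Psi(t)}{I(t)}=\frac{m^2-\frac12E[T^2]}m>0.
\]
The locally absolutely continuous function $\Psi/I$ therefore has a positive derivative on a set of positive measure. This gives \eqref{crit}.

Take the failure rate $\lambda=s/L$. After the change of time unit, the patience time is $\lambda T$, so $q_n=E[P_n(\lambda T)]$ in \eqref{zero}. Let $s\to\infty$, and let $n/\lambda$ tend to a continuity point $t\in(0,L]$ of $G$, with $n\le s$. The law of large numbers gives $q_n\to\bar G(t)$. Bounded convergence in \eqref{zero} then gives $v_n'(0)/\lambda\to\psi(t)$. Since $|v_n'(0)|\le n\le\lambda L$, bounded convergence also applies to the sums over $n$, and
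\[
\frac1{\lambda^2}\Bigl(v_s'(0)\sum_{n=0}^sv_n(0)-v_s(0)\sum_{n=0}^sv_n'(0)\Bigr)\longrightarrow\psi(L)I(L)-\bar G(L)\Psi(L)>0.
\]
Thus $F'(0)>0$ for all large $s$.

Finally, integrating the NBUE inequality gives $E[T^2]\le2m^2$. Equality forces $\int_t^\infty\bar G(u)\,du=m\bar G(t)$ almost everywhere, and then $G$ is exponential. So every other NBUE distribution has coefficient of variation below 1. The exponential case is Theorem \ref{th:rpt}.
\end{proof}

One might blame the reversal on the failure to adjust the patience time after training. If availability were the only criterion, the plant could always call the expert immediately. Once trips cost money, however, adjustment need not restore the old profit. The example below is a worst-case construction, in which the cost of down time grows exponentially with $s$.

\begin{theorem}\label{th:profit}
For every sufficiently large $s$, there are rates $\lambda$ and $0<\beta_1<\beta_2<\gamma$, and positive $R$, $C_r<C_e$ and $C_l$, with the following properties.
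\begin{enumerate}
\item[(a)] With rate $\beta_1$, Model 3 attains $R-\omega\le3000/s$ for a suitable $T$.
\item[(b)] With rate $\beta_2$, we have $R-\omega\ge1/8$ for every patience distribution, under both MRE and SRE.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=\beta_2=C_l=1$, $\gamma\ge2$, $0<C_r<C_e\le1/s$ and $R=\gamma(s+1)384^s$.

(a) Let $T=s/2000$. Let $\gamma\to\infty$ and then $\beta_1\to0$. By Lemma \ref{lem:basic} and \eqref{F},
\[
RU+\nu\longrightarrow\frac{(s+1)384^sP_s(T)+1}{\sum_{n=0}^sP_n(T)}.
\]
As $s\to\infty$, the numerator tends to 1, since $P_s(T)\le T^s/s!\le(e/2000)^s$ and $384e<2000$. The denominator is $1+E[\min(N,s)]$, where $N$ is Poisson with mean $T$, so it is asymptotic to $s/2000$. Wages add at most $1/s$ in \eqref{profit}. Hence, for large $s$, we can fix $\beta_1$ and $\gamma$ so that (a) holds.

(b) Here $\beta=1$ and $\rho\le\frac12\le w$. Under MRE, summing the recursion for $t_n$ gives $\ell\le2\sum_{n=0}^sv_n$. Under SRE, the proof of Theorem \ref{th:sre} gives $A_\infty\ge1/(1+\rho)\ge\frac23$. We show that either trips or down time must be costly.

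Suppose that $a_0\le\frac14$. Then $\sum_ka_k\le\frac12$, because $a_{k+1}\le a_k/2$. Under MRE, summing \eqref{sys} gives $\sum_{n=1}^sv_n\le1$, so $\ell\le4$. Also $v_1=a_0(1+v_2)\le\frac12$. Hence $\nu\ge\frac18$. Under SRE, jobs occur at rate $A_\infty$, and each needs a trip with probability at least $P(Y>T)=1-\sum_ka_k\ge\frac12$. Hence $\nu\ge\frac13$.

Suppose that $a_0>\frac14$. By \eqref{mom}, $a_1\ge a_2\ge1/384$. Under MRE, \eqref{sys} gives $v_2\ge a_1$ and $v_n\ge a_2v_{n-1}$ for $3\le n\le s$. So $v_s\ge384^{-s}$, and
\[
RU\ge\frac{R\rho wv_s}{2(s+1)}\ge\frac14.
\]
Under SRE, $P(K\ge2)\ge a_1$, since $a_1$ is the probability of at least two potential failures before $\min(Y,T)$. By \eqref{J}, any $s$ consecutive jobs with $K\ge2$ lead to level $s$. Hence $U\ge\frac23\rho\,384^{-s}$, and $RU\ge1$.
\end{proof}

\section{Concluding Remarks}

In the exponential two-repairer system, a faster regular repairer never lowers the availability in any of the four models when there are at most three spares. This covers the single-facility systems of \cite{BHS} and \cite{AS19}. From four spares on, the MRE-DPT model is an exception, and the worst-case increase in unavailability is a factor of order $s!/4^s$. Under MRE, a missed deadline also serves as a warning that spares may be running out. A faster repairer can delay that warning by more than his extra repairs are worth.

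We leave three questions open.

(i) Under MRE, is every patience distribution with decreasing failure rate free of reversals? Theorem \ref{th:cv} settles the NBUE class but does not characterize all safe distributions.

(ii) With exponential repair times and an arbitrary lifetime distribution, can Model 3 have a reversal with fewer than four spares?

(iii) Does the reversal persist with two repair facilities, as in \cite{AS22}, where the regular repairer can keep working during the expert's visit?

\begin{thebibliography}{11}

\bibitem{AS19} V. Andalib and J. Sarkar. A repairable system supported by two spare units and serviced by two types of repairers. arXiv:1908.02547, 2019.

\bibitem{KGT} A. Kumar, S. K. Gupta and G. Taneja. Comparative study of the profit of a two server system including patience time and instruction time. \emph{Microelectronics and Reliability}, 36:1595--1601, 1996.

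\bibitem{SM} V. Sridharan and P. Mohanavadivu. Stochastic behaviour of a two-unit standby system with two types of repairmen and patience time. \emph{Mathematical and Computer Modelling}, 28(9):63--71, 1998.

\bibitem{BHS} B. Bieth, L. Hong and J. Sarkar. A standby system with two types of repair persons. \emph{Applied Stochastic Models in Business and Industry}, 26(5):577--594, 2010.

\bibitem{AS22} V. Andalib and J. Sarkar. A system with two spare units, two repair facilities, and two types of repairers. \emph{Mathematics}, 10(6):852, 2022.

\bibitem{Ye} H.-Q. Ye. A paradox for admission control of multiclass queueing network with differentiated service. arXiv:math/0610784, 2006.

\bibitem{BV} S. Bartolucci and P. Vivo. Queue \& AI: When faster tasks slow down the workflow. arXiv:2605.27202, 2026.

\bibitem{Re} S. Reuveni. Optimal stochastic restart renders fluctuations in first passage times universal. \emph{Physical Review Letters}, 116:170601, 2016.

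\bibitem{PR} A. Pal and S. Reuveni. First passage under restart. \emph{Physical Review Letters}, 118:030603, 2017.

\bibitem{BPR} O. L. Bonomo, A. Pal and S. Reuveni. Mitigating long queues and waiting times with service resetting. arXiv:2111.02097, 2021.

\bibitem{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume 2, second edition. Wiley, New York, 1971.

\end{thebibliography}
\end{document}
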